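# ON THE FAIRNESS OF MULTITASK REPRESENTATIONS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li and Oymak studied linear multitask learning (MTL) with isotropic inputs, where majority and minority tasks occupy orthogonal subspaces of dimensions $r_0$ and $r_1$. Their main theorem assumes unit-norm tasks and a nonsingular majority covariance. It bounds how little the minority can gain from a population-optimal representation of dimension $r_0$. This note proves the theorem under the same assumptions with one chain of trace inequalities and one comparison. The proof never identifies the optimal representation, has no case distinction, and removes a condition number from the majority bound. We also give a self-contained proof of their finite-sample theorem for dimension $r_0+r_1$, which assumes independent sub-Gaussian data in $\mathbb R^d$ and $N\gtrsim d+\log(T/\delta)$ samples for each of $T$ tasks. That proof applies one averaging lemma twice, uses no covering argument, and hides no logarithmic factor.

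***Index Terms*—** multitask learning, fairness, linear representations, trace inequalities, excess risk

## 1. INTRODUCTION

Tasks that share a representation compete for its dimensions. Li and Oymak [1] quantified this competition for a large and a small group of linear regression tasks lying in orthogonal subspaces. Their Theorem 1 shows that a representation with room for only the majority neglects the minority when the imbalance is strong. Their Theorem 2 shows that a representation with room for both groups learns both.

The natural way to prove the first theorem is to solve the population problem, which is a principal component analysis, and then inspect the solution. We ask: *Is it necessary to know what the optimal representation is?* It is not, because the conflict between the groups is present in every model of the given dimension. The note has two parts.

- **Underparameterized case (the main theorem).** For unit-norm tasks with nonsingular majority covariance, every model of dimension $r_0$ obeys
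$$\text{minority gain}\ \le\ \kappa_1\times\text{majority excess risk},$$
where $\kappa_1$ is the eigenvalue ratio used in [1]. A population minimizer has majority excess risk at most $T_{\min}/T_{\rm maj}$, the ratio of the group sizes, since it must do as well as the model that ignores the minority. These two facts give [1, Theorem 1].
- **Overparameterized case.** Under the sub-Gaussian and sample size assumptions of [1, Theorem 2], one consequence of Jensen's inequality controls both the inputs and the noise. This proves the theorem with explicit constants and without quoting any matrix concentration result.

### 1.1. Prior Art

**Misspecified representations.** The conference paper [1] prints no proofs. Its technical report [2] was not available to us, so we cannot compare with it line by line or exclude an overlap. The simplest other proof we know is spectral and rests on Ky Fan's maximum principle [3]. Huang et al. [4, Theorem 3] describe the optimal representation for orthogonal tasks in this spectral way. The identity $\operatorname{tr}(P(I-Q))=\operatorname{tr}((I-P)Q)$ for projectors of equal rank, which we use, is standard. It underlies, for example, the curvature lemma of Vu and Lei [5, Lemma 4.2]. Here it is applied directly between the risks of the two groups, which makes the spectral analysis unnecessary.

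**Well-specified representations.** Theorem 2 of [1] adapts Theorem 4.1 of Du et al. [6]. We keep their starting point, the least-squares inequality for an error matrix of low rank. They continue with a net argument, as do Candès and Plan [7] in low-rank matrix recovery. We average over a convex body instead. This idea belongs to the PAC-Bayesian method of Catoni and coauthors, and the closest source is Zhivotovskiy [8, Section 2.1], who bounds a sample covariance using uniform measures on two Euclidean balls. Lemma 1 below is that argument for arbitrary norms, written without entropy, and its first application reproves a case of [8, Proposition 2]. Shrinking a convex set toward a maximizer also appears in Blum and Kalai [9], and averaged moment generating functions appear in [10].

## 2. PROBLEM SETUP

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$, and $\preceq$ is the positive semidefinite order.

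The model is that of [1]. The $T$ tasks are partitioned into nonempty groups $\mathcal T_{\rm maj}$ and $\mathcal T_{\min}$, of sizes $T_{\rm maj}$ and $T_{\min}$. Put $\rho=T_{\min}/T_{\rm maj}$. The matrices $B^\star_{\rm maj}\in\mathbb R^{r_0\times d}$ and $B^\star_{\min}\in\mathbb R^{r_1\times d}$ have orthonormal rows and satisfy $B^\star_{\rm maj}B^{\star\top}_{\min}=0$. A task $t$ in group $g$ has a head $h_t^\star$, a regression vector $\theta_t=B_g^{\star\top}h_t^\star$, and samples
$$y_{ti}=\theta_t^\top x_{ti}+z_{ti},\qquad i=1,\dots,N.$$
All inputs and noise variables are independent and centered, with $\mathbb E[x_{ti}x_{ti}^\top]=I$ and $\mathbb E[z_{ti}^2]=\sigma^2$.

Theorem 2 further assumes, as in [1], that inputs and noise have sub-Gaussian norms $\mathcal O(1)$ and $\mathcal O(\sigma)$. We write this in a standard equivalent form [11, Proposition 2.5.2]: for a constant $K\ge1$, all $\|u\|\le1$ and all $\lambda\in\mathbb R$,
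$$\mathbb E\,e^{(u^\top x_{ti})^2/K^2}\le2,\qquad \mathbb E\,e^{\lambda z_{ti}}\le e^{K^2\sigma^2\lambda^2}.\tag{1}$$

A *model* $f$ of dimension $R$ consists of a matrix $B\in\mathbb R^{R\times d}$ with orthonormal rows and heads $h_1,\dots,h_T\in\mathbb R^R$. It predicts with the vectors $w_t=B^\top h_t$. For a fixed $C\ge1$, the empirical problem is
$$\hat f\in\operatorname*{arg\,min}_{BB^\top=I,\ \|h_t\|\le C}\ \frac1{NT}\sum_{t,i}(y_{ti}-w_t^\top x_{ti})^2.\tag{2}$$
By isotropy, the expected squared loss on task $t$ is $\sigma^2+\|\theta_t-w_t\|^2$. The group and average excess risks are therefore
$$\mathcal R_g(f)=\frac1{T_g}\sum_{t\in\mathcal T_g}\|\theta_t-w_t\|^2,\qquad \mathcal R_{\rm avg}(f)=\frac1T\sum_{t=1}^T\|\theta_t-w_t\|^2.$$
A *population minimizer* is a model that minimizes $\mathcal R_{\rm avg}$ with unconstrained heads.

## 3. MAIN RESULTS

### 3.1. Underparameterized Representations

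Define the head covariances and the two ratios of [1] by
$$H_g=\frac1{T_g}\sum_{t\in\mathcal T_g}h_t^\star h_t^{\star\top},\qquad \kappa_0=\frac{\lambda_{\max}(H_{\rm maj})}{\lambda_{\min}(H_{\rm maj})},\qquad \kappa_1=\frac{\lambda_{\max}(H_{\min})}{\lambda_{\min}(H_{\rm maj})}.$$

**Theorem 1.** *Suppose that $R=r_0$, that $\|h_t^\star\|=1$ for all $t$, and that $\lambda_{\min}(H_{\rm maj})>0$. Then every model $f$ satisfies*
$$1-\mathcal R_{\min}(f)\le\kappa_1\mathcal R_{\rm maj}(f),\tag{3}$$
*and every population minimizer $\bar f$ satisfies*
$$\mathcal R_{\rm maj}(\bar f)\le\frac{T_{\min}}{T_{\rm maj}},\qquad \mathcal R_{\min}(\bar f)\ge1-\kappa_1\frac{T_{\min}}{T_{\rm maj}}.\tag{4}$$

The minority bound is exactly that of [1, Theorem 1]. The majority bound there is $\kappa_0T_{\min}/T_{\rm maj}$, which follows from (4) because $\kappa_0\ge1$. Predicting zero has excess risk $1$, so the left side of (3) is what the minority gains from the model.

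Since (3) does not require optimality, it also covers approximate minimizers.

**Corollary 1.** *Under the assumptions of Theorem 1, let $\kappa_1\rho<1$. If $\mathcal R_{\rm avg}(f)$ is within $\varepsilon$ of its minimum, then*
$$\mathcal R_{\rm maj}(f)\le\frac{(1+\rho)\varepsilon}{1-\kappa_1\rho},\qquad \mathcal R_{\min}(f)\ge1-\frac{\kappa_1(1+\rho)\varepsilon}{1-\kappa_1\rho}.$$

Thus an exact minimizer gives the minority no gain at all once $\kappa_1\rho<1$. This case, $\varepsilon=0$, can also be read from [4, Theorem 3].

### 3.2. Overparameterized Representations

**Theorem 2.** *Suppose that $R=r_0+r_1$, that $\|h_t^\star\|\le C$ for all $t$, and that (1) holds. Let $\delta\in(0,1)$ and $N\ge256K^4(2d+\log(2T/\delta))$. With probability at least $1-\delta$, every solution of (2) satisfies*
$$\mathcal R_{\rm avg}(\hat f)\le2048K^2\sigma^2\,\frac{2R(d+T)+\log(2/\delta)}{NT}.$$

This is [1, Theorem 2], without the extra logarithmic factors that its statement allows. The constants are not optimized. Since $T_{\min}\mathcal R_{\min}\le T\mathcal R_{\rm avg}$, the minority guarantee [1, Corollary 2] follows at once.

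**Corollary 2.** *Under the assumptions of Theorem 2, with probability at least $1-\delta$,*
$$\mathcal R_{\min}(\hat f)\le2048K^2\sigma^2\,\frac{2R(d+T)+\log(2/\delta)}{NT_{\min}}.$$

## 4. PROOFS

### 4.1. Proof of Theorem 1

Let $P=B^\top B$ and $Q=B_{\rm maj}^{\star\top}B_{\rm maj}^\star$. Both are orthogonal projectors of trace $r_0$. Put $\alpha=\lambda_{\min}(H_{\rm maj})$ and $\beta=\lambda_{\max}(H_{\min})$. The average of $\theta_t\theta_t^\top$ over group $g$ is $\Sigma_g=B_g^{\star\top}H_gB_g^\star$. Since the two subspaces are orthogonal,
$$\Sigma_{\rm maj}\succeq\alpha Q,\qquad \Sigma_{\min}\preceq\beta(I-Q).$$
Each $w_t$ lies in the range of $P$, so $\|\theta_t-w_t\|^2\ge\theta_t^\top(I-P)\theta_t=1-\theta_t^\top P\theta_t$. Averaging this over each group gives the first and last steps of
$$
\begin{aligned}
1-\mathcal R_{\min}(f)&\le\operatorname{tr}(P\Sigma_{\min})\le\beta\operatorname{tr}\big(P(I-Q)\big)\\
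&=\beta\operatorname{tr}\big((I-P)Q\big)\le\frac\beta\alpha\operatorname{tr}\big((I-P)\Sigma_{\rm maj}\big)\le\kappa_1\mathcal R_{\rm maj}(f).
\end{aligned}
$$
The equality holds because $\operatorname{tr}P=\operatorname{tr}Q$. This proves (3).

Now take the model with representation $B^\star_{\rm maj}$, the true heads on the majority, and zero heads on the minority. Its total excess risk is $T_{\min}$. Hence
$$T_{\rm maj}\mathcal R_{\rm maj}(\bar f)\le T\mathcal R_{\rm avg}(\bar f)\le T_{\min}.$$
This is the first bound in (4), and inserting it into (3) gives the second. ∎

**Proof of Corollary 1.** The same comparison gives $T_{\rm maj}\mathcal R_{\rm maj}(f)+T_{\min}\mathcal R_{\min}(f)\le T_{\min}+T\varepsilon$. Dividing by $T_{\rm maj}$ and using (3),
$$\mathcal R_{\rm maj}(f)\le\rho\,(1-\mathcal R_{\min}(f))+(1+\rho)\varepsilon\le\kappa_1\rho\,\mathcal R_{\rm maj}(f)+(1+\rho)\varepsilon.$$
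Rearranging gives the first claim, and (3) then gives the second. ∎

### 4.2. Proof of Theorem 2

**Lemma 1.** *Let $\mathcal U,\mathcal V$ be the closed unit balls of two real normed spaces whose dimensions sum to $n<\infty$. Let $\eta\in(0,1)$ and $m\ge n+\log(1/\eta)$. Suppose a random bilinear form $F$ satisfies $\mathbb E\,e^{F(u,v)}\le e^m$ for each fixed $(u,v)\in\mathcal U\times\mathcal V$. Then $\max_{\mathcal U\times\mathcal V}F\le8m$ with probability at least $1-\eta$.*

*Proof.* Fix a realization of $F$, with maximum $M$ attained at $(u_0,v_0)$. By convexity, the set
$$\mathcal D=\tfrac12(u_0+\mathcal U)\times\tfrac12(v_0+\mathcal V)$$
lies in $\mathcal U\times\mathcal V$, and it occupies a fraction $2^{-n}$ of the volume. A uniform point of $\mathcal D$ has independent components with means $u_0/2$ and $v_0/2$, so $F$ has average $M/4$ on $\mathcal D$. By Jensen's inequality,
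$$\operatorname*{avg}_{\mathcal U\times\mathcal V}e^F\ge2^{-n}\operatorname*{avg}_{\mathcal D}e^F\ge2^{-n}e^{M/4}.$$
Taking expectations gives $\mathbb E\,e^{M/4}\le2^ne^m$. Markov's inequality then gives $\mathbb P(M>8m)\le2^ne^{-m}\le\eta$. ∎

**Step 1: the inputs.** Let $S_t=\sum_ix_{ti}x_{ti}^\top$ and $s=1/(16K^2)$. Fix $t$ and vectors $u,v$ of norm at most one, and put $Y_i=(u^\top x_{ti})(v^\top x_{ti})/K^2$. The bound $|ab|\le(a^2+b^2)/2$, Cauchy–Schwarz and (1) give $\mathbb E\,e^{|Y_i|}\le2$. Since $s\le1$, the exponential series yields
$$\mathbb E\,e^{sY_i}\le1+s\,\mathbb EY_i+s^2\,\mathbb E\big(e^{|Y_i|}-1\big)\le e^{s\mathbb EY_i+s^2}.$$
By independence, the bilinear form
$$F(u,v)=s\sum_i(Y_i-\mathbb EY_i)=\frac{s}{K^2}\,u^\top(S_t-NI)v$$
satisfies $\mathbb E\,e^{F(u,v)}\le e^{Ns^2}$. The assumption on $N$ lets us apply Lemma 1 with $n=2d$, $\eta=\delta/(2T)$ and $m=Ns^2$. After a union bound over the tasks, with probability at least $1-\delta/2$,
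$$\|S_t-NI\|\le8K^2sN=N/2\quad\text{for all }t.\tag{5}$$

**Step 2: the noise.** Condition on inputs that satisfy (5). Let $G\in\mathbb R^{d\times T}$ have columns $\sum_iz_{ti}x_{ti}$, and take
$$\mathcal U=\{U\in\mathbb R^{d\times2R}:\|U\|\le1\},\qquad \mathcal V=\{V\in\mathbb R^{2R\times T}:\|V\|_F\le1\}.$$
For fixed $U\in\mathcal U$ and $V\in\mathcal V$, the columns $a_t$ of $UV$ satisfy $\sum_t\|a_t\|^2\le1$. By independence, (1) and (5),
$$\mathbb E\,e^{\lambda\langle G,UV\rangle}\le\exp\Big(K^2\sigma^2\lambda^2\sum_ta_t^\top S_ta_t\Big)\le e^{2NK^2\sigma^2\lambda^2}.$$
Set $m=2R(d+T)+\log(2/\delta)$, and choose $\lambda>0$ so that the last exponent equals $m$. Apply Lemma 1 with $n=2R(d+T)$ and $\eta=\delta/2$. With conditional probability at least $1-\delta/2$,
$$\max_{\mathcal U\times\mathcal V}\langle G,UV\rangle\le\frac{8m}{\lambda}=8K\sigma\sqrt{2Nm}.\tag{6}$$
(If $\sigma=0$, then $G=0$ and the final bound is immediate.) So (5) and (6) hold together with probability at least $1-\delta$.

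**Step 3: least squares.** Assume (5) and (6). The true model is feasible in (2): stack $B^\star_{\rm maj}$ on $B^\star_{\min}$ and pad the heads with zeros. Let $\Delta$ have columns $\Delta_t=\hat w_t-\theta_t$. Optimality of $\hat f$ gives $\sum_{t,i}(z_{ti}-\Delta_t^\top x_{ti})^2\le\sum_{t,i}z_{ti}^2$, that is, $\sum_t\Delta_t^\top S_t\Delta_t\le2\langle G,\Delta\rangle$.

The matrix $\Delta$ is a difference of two matrices of rank at most $R$. Let $U\in\mathcal U$ consist of an orthonormal basis of its column space, padded with zero columns. Then $\Delta=U(U^\top\Delta)$ and $\|U^\top\Delta\|_F=\|\Delta\|_F$. Hence (5) and (6) give
$$\frac N2\|\Delta\|_F^2\le\sum_t\Delta_t^\top S_t\Delta_t\le2\langle G,\Delta\rangle\le16K\sigma\sqrt{2Nm}\,\|\Delta\|_F.$$
Therefore $T\mathcal R_{\rm avg}(\hat f)=\|\Delta\|_F^2\le2048K^2\sigma^2m/N$. ∎

## 5. DISCUSSION

The spectral proof of Theorem 1 first optimizes out the heads and then invokes Ky Fan's principle together with its equality case. It next sorts the spectrum of $T_{\rm maj}\Sigma_{\rm maj}+T_{\min}\Sigma_{\min}$ and separates the cases $\kappa_1\rho<1$ and $\kappa_1\rho\ge1$. In the second case the majority bound still needs its own argument. Section 4.1 replaces these steps with the equality of two traces and a single comparison. Optimality enters only in that comparison, which is why approximate minimizers need no new idea.

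For Theorem 2, the route of [6] needs a covariance concentration theorem, a tail bound for each fixed subspace, a net over orthonormal frames, and control of the discretization error. Lemma 1 does the work of all four. It applies because a low-rank matrix of unit Frobenius norm is a product of two factors, each ranging over a convex ball.

Both proofs use the linearity of the representation, and Theorem 1 also uses the orthogonality of the groups. It would be interesting to find an analogue of (3) for overlapping subspaces or nonlinear features.
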